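# Approximation Thresholds for Clique Edge Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In clique edge interdiction, a leader deletes edges of a graph to keep a follower from selecting a large clique. For fixed $k\ge3$, rounding the set-covering formulation is known to destroy all $k$-cliques at a cost within a factor $\lfloor k^2/4\rfloor$ of the optimum. We prove that, under the Unique Games Conjecture (UGC), every smaller constant factor is NP-hard to achieve, even with unit costs. Without the conjecture, every factor below $(\lfloor k/2\rfloor-1)(\lceil k/2\rceil-1)$ is NP-hard for $k\ge6$. Unconditionally, the integrality gap of the formulation is exactly $\lfloor k^2/4\rfloor$, and it stays the same after adding all valid inequalities whose support is bounded by a constant.

We also allow the leader to miss a fixed target clique number $r$. Under the UGC and P ≠ NP, we determine the best factor exactly when the resulting clique number may be at most $2r-1$, and within a factor of six for larger allowances. For the budget version with fixed optimal value $r\ge2$, clique number $(2r-1)^2$ is attainable in polynomial time, while clique number below $r^2$ is NP-hard under the UGC.

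**Keywords:** Interdiction, Cliques, Set Covering, Integrality Gap, Hardness of Approximation.

## 1 Introduction and Motivation

An interdiction game has two players. The *leader* removes elements from a system, and the *follower* then selects the best structure that survives. Wei and Walteros [18] showed that a broad class of these games can be written as set covering problems, with one constraint for each minimal structure that the leader must destroy. They call this the *minimal critical structures* (MCS) formulation, strengthen it with *vitality inequalities*, and propose searching for further families of inequalities. This raises a basic question: how much can any efficient method gain over the MCS formulation?

We answer this question, in terms of worst-case guarantees, for maximum clique edge interdiction [18, Example 5]. In this game the follower selects vertices and the leader deletes edges. The leader therefore sees a clique on $k$ vertices through a *witness* of $\binom k2$ edges. These witnesses overlap in a highly restricted way, and on large complete graphs the integrality gap is only about $k/2$. We show that the worst case is nevertheless quadratic in $k$, and we find its exact value.

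We write $\omega(G)$ for the clique number of $G$, and $[n]=\{1,\dots,n\}$. The *density* of a subset of a finite set is the fraction of the elements that it contains.

**Definition 1** (Clique Edge Interdiction)**.** Given a graph $G=(V,E)$ with nonnegative rational edge costs $c$, let
$$\mathrm{OPT}_r(G)=\min\{c(U)\mid U\subseteq E,\ \omega(G-U)\le r\}.$$
The *target* (TGT) version asks for a strategy $U$ attaining this minimum. The *budget* (BDG) version asks to minimize $\omega(G-U)$ subject to $c(U)\le B$.

If $r$ is part of the input, it is already coNP-hard to decide whether the empty strategy is feasible. We therefore treat $r$ as a constant. The follower's problem can then be solved by enumeration, and all the difficulty lies with the leader. The next definition covers both versions of the game.

**Definition 2.** Fix integers $\ell\ge r\ge2$. An *$(\ell,\rho)$-approximation* for target $r$ is an algorithm that returns a strategy $U$ with $\omega(G-U)\le\ell$ and $c(U)\le\rho\,\mathrm{OPT}_r(G)$.

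The case $\ell=r$ is ordinary approximation of TGT, and the case $\rho=1$ corresponds to BDG. Our results are expressed through the function
$$
\rho^*(r,\ell)=\begin{cases}\dfrac{\lfloor(\ell+1)^2/4\rfloor}{\ell+1-r}, & r\le\ell\le 2r-1,\\[2ex] \dfrac{r}{\lfloor \ell/r\rfloor}, & \ell\ge 2r.\end{cases}\tag{1}
$$
In particular, $\rho^*(r,r)=\lfloor k^2/4\rfloor$ for $k=r+1$. Our contributions are the following. All the lower bounds hold for unit costs.

1. Under the UGC, an $(\ell,\rho)$-approximation is NP-hard for every $\rho<\rho^*(r,\ell)$ (Theorem 3). Thus the known factor $\lfloor k^2/4\rfloor$ for destroying all $k$-cliques is optimal for every $k\ge3$, unless P = NP or the UGC fails.

2. Without the UGC, every factor below $(\lfloor k/2\rfloor-1)(\lceil k/2\rceil-1)$ is NP-hard for $k\ge6$ (Theorem 4). This is asymptotically optimal as $k$ grows.

3. Rounding the vitality inequalities of cliques gives factor $\rho^*(r,\ell)$ when $\ell\le2r-1$, and a factor below $6\rho^*(r,\ell)$ otherwise (Theorem 1). For BDG with fixed optimal value $r\ge2$, this gives clique number at most $(2r-1)^2$. Going below $r^2$ is NP-hard under the UGC (Corollary 1).

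4. Unconditionally, no collection of valid inequalities with support bounded by a constant has a gap below $\rho^*(r,\ell)$ (Theorem 2).

Section 2 reviews earlier work and states the results that we import. Section 3 gives the formulations and their rounding. Section 4 develops the main construction and derives the integrality gaps. Section 5 proves the hardness results, and Section 6 lists open questions.

## 2 Background and Previous Work

### 2.1 Formulations and Rounding

Mahdavi Pajouh [15] studied the TGT version by polyhedral methods. Exact algorithms for the BDG version were developed by Furini et al. [7] and Zhou et al. [20]. Wei and Walteros [18] placed the problem in their general framework.

With $k=r+1$, threshold rounding of the MCS formulation gives factor $\binom k2$. Krivelevich [14] improved this to $2$ for triangles by combining complementary slackness with a large cut. Yuster [19] extended the argument to all $k$, proving that the unit-cost optimum is at most $\lfloor k^2/4\rfloor$ times the fractional optimum. Our Theorem 1(a) adapts their argument, and its case $\ell=r$ is not new. Related questions for explicitly listed $k$-sets are studied in [1, 9].

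### 2.2 Hardness of Approximation

Kortsarz, Langberg, and Nutov [12] showed that destroying all triangles is as hard to approximate as vertex cover, which settles $k=3$ under the UGC. Guruswami and Lee [8] showed that destroying all $k$-cliques by deleting *vertices* is hard to approximate below $k-1$, unless NP ⊆ BPP. Adding an apex vertex to their instances gives a bound linear in $k$ for edge deletion with costs. To our knowledge, no superlinear hardness bound was known.

Our main step is to join several hard vertex instances, with successively stronger soundness, so that their gaps multiply. A second step removes the costs without any loss. The other ingredients have the following sources.

- Graphs without $(a+1)$-cliques in which every dense set contains an $a$-clique go back to Erdős and Rogers [6].
- The counting in Lemma 2 is that of Kővári, Sós, and Turán [13] and Erdős [4].
- Lemma 6 is the deletion argument of Erdős and Hajnal [5].
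- The first step of Proposition 2 is a variant of the long-code reductions in [2, 11].
- Replacing hyperedges by sparse families of cliques follows the idea of [8]. Our version is deterministic.

### 2.3 Imported Results

Besides Turán's theorem and linear programming duality, we use three results. A *reduction* is a deterministic polynomial-time map whose input is a CNF formula.

A *unique game* is a biregular bipartite multigraph with sides $\mathcal A$ and $\mathcal B$, together with a permutation $\pi_e$ of $[R]$ for each edge $e$. A labeling $L$ of the vertices by $[R]$ *satisfies* the edge $e=vw$, where $v\in\mathcal A$ and $w\in\mathcal B$, if $L(w)=\pi_e(L(v))$. Khot and Regev [11] proved that the UGC [10] is equivalent to the following statement; see also [17].

**Fact 1.** *Assume the UGC. For all $\eta,\gamma>0$ there are $R$ and a reduction to unique games with the following properties. If the formula is satisfiable, some labeling satisfies all edges incident to a set $\mathcal B'\subseteq\mathcal B$ of density at least $1-\eta$. Otherwise, every labeling satisfies at most a fraction $\gamma$ of the edges.*

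For a finite set $\Sigma$ and $f:\Sigma^R\to[0,1]$, let $\mathrm{Inf}_j^{\le d}(f)$ be the degree-$d$ influence of coordinate $j$ under the uniform measure. It lies in $[0,1]$, it is convex in $f$, and its sum over $j$ is at most $d$.

**Fact 2** (Mossel [16, Theorem 1.14, Proposition 1.15, Lemma 2.9])**.** *Let $\nu$ be a distribution on $\Sigma^a$ with uniform marginals. Suppose that, for every split of $[a]$ into two nonempty parts, the bipartite graph joining the two parts of each point in the support of $\nu$ is connected. Then for every $\mu>0$ there are $\delta_0,\tau>0$ and $d$ such that, for all $R$ and all $f:\Sigma^R\to[0,1]$ with $\mathbb E f\ge\mu$ and $\max_j\mathrm{Inf}_j^{\le d}(f)\le\tau$,*
$$\mathbb E\prod_{i=1}^a f(\zeta^i)\ge\delta_0 .$$
*Here the tuples $(\zeta^1_j,\dots,\zeta^a_j)$, for $j\in[R]$, are drawn independently from $\nu$.*

**Fact 3** (Dinur, Guruswami, Khot, and Regev [3]; see also [8] for the bounded-degree form)**.** *For all $a\ge3$ and $\eta>0$ there are $D$ and a reduction to $a$-uniform hypergraphs of maximum degree at most $D$ with the following properties. If the formula is satisfiable, there is a vertex cover of density at most $1/(a-1)+\eta$. Otherwise, every vertex set of density at least $\eta$ contains a hyperedge.*

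## 3 Mathematical Formulations

Let $\mathscr P_r$ be the convex hull of the indicator vectors of the strategies $U$ with $\omega(G-U)\le r$. For a clique $K$, let $E(K)$ be its edge set.

**Proposition 1.** *If $K$ is a clique on $k>r$ vertices, then*
$$\sum_{e\in E(K)}x_e\ge k-r\tag{2}$$
*is valid for $\mathscr P_r$. If $k\le2r$, its right-hand side cannot be increased.*

*Proof.* Suppose that $U$ has fewer than $k-r$ edges in $K$. Removing one end of each of them from $K$ leaves a clique of $G-U$ with more than $r$ vertices. For the second claim, deleting a matching of $k-r$ edges in $K$, together with all edges outside $K$, leaves clique number $r$. □

For $k\le2r$, the number $k-r$ is thus the vitality index of $E(K)$ in the sense of [18]. Since all edges of $K$ are symmetric, (2) is the vitality inequality of this set. We consider the relaxation
$$z_k(G)=\min\Big\{\sum_{e\in E}c_ex_e\ \Big|\ \mathbf x\ge0,\ \text{(2) holds for every $k$-clique }K\Big\}.\tag{3}$$
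We have $z_k(G)\le\mathrm{OPT}_r(G)$. For $k=r+1$, problem (3) is the linear relaxation of the MCS formulation.

**Lemma 1.** *Let $E_+$ be the support of an optimal solution of (3), and let $q\ge1$ be an integer. One can find in polynomial time a partition of $V$ into $q$ classes such that the edges of $E_+$ inside the classes cost at most*
$$\frac{\binom k2}{q(k-r)}\,z_k(G).$$

*Proof.* Let $(y_K)$ be an optimal dual solution, so that $z_k(G)=(k-r)\sum_Ky_K$. By complementary slackness, $c_e=\sum_{K:\,e\in E(K)}y_K$ for $e\in E_+$. Summing gives $c(E_+)\le\binom k2z_k(G)/(k-r)$.

Now place the vertices one at a time. Put each in the class to which its edges in $E_+$ have least total cost. The edges of $E_+$ inside the classes then cost at most $c(E_+)/q$. □

**Theorem 1.** *Fix $r\ge2$. There are deterministic $(\ell,\rho)$-approximations, running in time $|V|^{O(r)}$ times a polynomial in the input size, with*

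*(a) $\rho=\rho^*(r,\ell)$, for $r\le\ell\le2r-1$;*

*(b) $\rho=(2r-1)/\lfloor\ell/(2r-1)\rfloor$, for $\ell\ge2r-1$.*

*The guarantees hold relative to $z_{\ell+1}(G)$ and $z_{2r}(G)$, respectively. For $\ell\ge2r$, the factor in (b) is less than $6\rho^*(r,\ell)$.*

*Proof.* (a) Put $k=\ell+1$, $b=\lfloor k^2/4\rfloor$, and $g=k-r$. By induction on $|E|$, we destroy all $k$-cliques at cost at most $(b/g)z_k(G)$. Let $\mathbf x$ be optimal for (3).

If some $x_e\ge g/b$, delete $e$ and recurse. We have $z_k(G-e)\le z_k(G)-c_ex_e$ and $c_e\le(b/g)c_ex_e$, so the bound follows.

Otherwise, (2) forces every $k$-clique to have more than $b$ edges in $E_+$. Apply Lemma 1 with $q=2$ and delete the edges of $E_+$ inside the classes. At most $b$ edges of a $k$-clique cross a bipartition, so every $k$-clique loses an edge. The cost is at most $\frac12\binom k2z_k(G)/g\le(b/g)z_k(G)$.

(b) Apply Lemma 1 with $k=2r$ and $q=\lfloor\ell/(2r-1)\rfloor$, and delete the edges of $E_+$ inside the classes. The cost is at most $(2r-1)z_{2r}(G)/q$. A surviving clique within one class has $x_e=0$ on all its edges, so by (2) it has at most $2r-1$ vertices. Every surviving clique therefore has at most $q(2r-1)\le\ell$ vertices.

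Finally, $\ell<2(q+1)r$ gives $\lfloor\ell/r\rfloor\le2q+1\le3q$, which proves the last claim. □

## 4 Polyhedral Analysis

Throughout this section, $\ell\ge r\ge2$ are fixed. We build instances on which the cheap strategies depend on hidden colorings. The same construction yields the integrality gaps and the reductions of Section 5.

### 4.1 Joins of Saturated Graphs

**Definition 3** (Saturation)**.** A graph $F$ is *$(a,\theta,\delta)$-saturated* if there is a probability distribution on its $a$-cliques such that every vertex set of density at least $\theta$ contains the random clique with probability at least $\delta$. Here $\theta,\delta\in(0,1]$.

**Definition 4** (Near-Colorability)**.** A graph $F$ is *$a$-colorable up to $\varepsilon$* if there is a map $\varphi:V(F)\to\{0,1,\dots,a\}$ such that $\varphi^{-1}(0)$ has density at most $\varepsilon$ and no edge has the same nonzero value at both ends.

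**Definition 5** (Pattern)**.** A *pattern* is a list of nonempty sets $J_1,\dots,J_t\subseteq[r]$, with $t\ge2$. Put
$$a_i=|J_i|,\qquad p_{ij}=\frac{|J_i\cap J_j|}{a_ia_j},\qquad \lambda=\sum_{i<j}p_{ij}.$$
A graph $Q$ on $[t]$ is *blocking* if $\sum_{i\in I}a_i\le\ell$ for every independent set $I$ of $Q$. Let $\kappa$ be the least number of edges in a blocking graph. The complete graph is blocking, so $\kappa\le\binom t2$.

**Definition 6** (Join)**.** Given a pattern and graphs $F_1,\dots,F_t$ on disjoint vertex sets $V_1,\dots,V_t$, their *join* $G$ is obtained by adding all edges between different sets $V_i$. The edges of the graphs $F_i$ are *inner* edges and cost $t^2$ each. A *cross* edge between $V_i$ and $V_j$ costs $1/(|V_i||V_j|)$.

The cross edges between any two of the graphs thus cost $1$ in total. Our first lemma shows that, when the graphs are saturated, the leader can do little better than deleting such sets of cross edges in full.

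**Lemma 2.** *Suppose that each $F_i$ is $(a_i,\theta_i,\delta_i)$-saturated, where $\theta_{i+1}=\theta_i\delta_i/2$. Then their join satisfies*
$$\mathrm{OPT}_\ell(G)\ge(1-2^{t^2}\theta_1)\,\kappa .$$

*Proof.* We first show that every set $W_1\subseteq V_1\times\dots\times V_t$ of density at least $2\theta_1$ contains a product $K_1\times\dots\times K_t$, where $K_i$ is an $a_i$-clique of $F_i$.

Suppose that $W_i\subseteq V_i\times\dots\times V_t$ has density at least $2\theta_i$. For at least a fraction $\theta_i$ of the tuples $\mathbf u\in V_{i+1}\times\dots\times V_t$, the slice $\{v\mid(v,\mathbf u)\in W_i\}$ has density at least $\theta_i$. Each such slice contains the random clique of $F_i$ with probability at least $\delta_i$. Hence there is an $a_i$-clique $K_i$ for which
$$W_{i+1}=\{\mathbf u\mid K_i\times\{\mathbf u\}\subseteq W_i\}$$
has density at least $\theta_i\delta_i=2\theta_{i+1}$. For $i=t$ the only tuple $\mathbf u$ is the empty one, and positive density means $K_t\subseteq W_t$. This proves the claim.

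Now let $\omega(G-U)\le\ell$. If $U$ contains an inner edge, then $c(U)\ge t^2\ge\kappa$, so assume that it does not. For $\mathbf v\in V_1\times\dots\times V_t$, let $Q(\mathbf v)$ be the graph on $[t]$ with edge set $\{ij\mid v_iv_j\in U\}$. For uniformly random $\mathbf v$, the expected number of edges of $Q(\mathbf v)$ is $c(U)$.

Let $Q$ be a graph that is not blocking, and let $I$ be an independent set of $Q$ with $\sum_{i\in I}a_i>\ell$. Suppose that $\{\mathbf v\mid Q(\mathbf v)=Q\}$ has density at least $2\theta_1$. Then it contains a product $K_1\times\dots\times K_t$ as above. For distinct $i,j\in I$, no edge between $K_i$ and $K_j$ lies in $U$. So $\bigcup_{i\in I}K_i$ is a clique of $G-U$ with more than $\ell$ vertices, a contradiction.

There are $2^{\binom t2}$ graphs on $[t]$. Consequently, $Q(\mathbf v)$ is blocking with probability at least $1-2^{t^2}\theta_1$, and in that event it has at least $\kappa$ edges. □

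A leader who knows colorings of the graphs $F_i$ can do much better.

**Lemma 3.** *Suppose that each $F_i$ is $a_i$-colorable up to $\varepsilon$ and has $\omega(F_i)\le a_i$. Then their join satisfies $\mathrm{OPT}_r(G)\le\lambda+t^2\varepsilon$.*

*Proof.* Let $\varphi_i$ be the maps of Definition 4. Choose independent uniformly random bijections $\psi_i:[a_i]\to J_i$. Give each $v\in V_i$ with $\varphi_i(v)\ne0$ the color $\psi_i(\varphi_i(v))\in[r]$, and leave the other vertices uncolored. Let $U$ consist of the cross edges that are monochromatic or have an uncolored end.

A cross edge between colored vertices of $V_i$ and $V_j$ is monochromatic with probability $p_{ij}$. The expected cost of $U$ is therefore at most $\lambda+2\varepsilon\binom t2$.

A clique of $G-U$ inside one $V_i$ has at most $a_i\le r$ vertices. Any other clique of $G-U$ has a cross edge at each of its vertices. Its vertices are therefore all colored, and their colors are distinct. It has at most $r$ vertices as well. □

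**Lemma 4.** *For every $\rho<\rho^*(r,\ell)$ there is a pattern with $\lambda>0$ and $\kappa>\rho\lambda$.*

*Proof.* Suppose first that $k=\ell+1\le2r$. Take $t=2$, $a_1=\lfloor k/2\rfloor$, and $a_2=\lceil k/2\rceil$. Let $J_1$ consist of the first $a_1$ elements of $[r]$, and $J_2$ of the last $a_2$. Then $|J_1\cap J_2|=k-r$ and $\kappa=1$, so $\kappa/\lambda=a_1a_2/(k-r)=\rho^*(r,\ell)$.

For $\ell\ge2r$, take $J_1=\dots=J_t=[r]$, so that $\lambda=t(t-1)/(2r)$. A graph is blocking exactly when its independence number is at most $q=\lfloor\ell/r\rfloor$. By Turán's theorem, $\kappa\ge t(t-q)/(2q)$. Thus $\kappa/\lambda\ge\frac rq\cdot\frac{t-q}{t-1}$, which exceeds $\rho$ for large $t$. □

**Example 1.** Let $r=\ell=3$, $J_1=\{1,2\}$, and $J_2=\{2,3\}$. If $F_1$ and $F_2$ are triangle-free, every $4$-clique of the join consists of one edge from each. If both graphs are bipartite, it suffices to delete the cross edges between the smaller side of $F_1$ and the smaller side of $F_2$, at cost at most $1/4$. If they are saturated as in Lemma 2, the cost is nearly $1$. ■

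### 4.2 Unit Costs

Replacing vertices by many twins cannot make all inner edges more expensive than the cross edges, because the products of the multiplicities would have to be large within the parts and small between them. We instead thin out the cross edges by congruences.

**Lemma 5.** *Let $G$ be a join, properly colored with $C$ colors. Put $N=t^2\prod_i|V_i|$ and $M=N^{2C}/t^2$. There is a graph $\widehat G$ with unit costs and $N^C|V(G)|$ vertices, together with a homomorphism $\widehat G\to G$, such that each edge $e$ of $G$ has exactly $Mc_e$ preimages and*
$$\mathrm{OPT}_h(\widehat G)=M\cdot\mathrm{OPT}_h(G)\qquad\text{for every }h\ge1.$$
*For fixed $t$ and $C$, it can be built in polynomial time.*

*Proof.* Each color is used in only one $V_i$, so the cost of an edge depends only on the colors $\alpha\ne\beta$ of its ends. Write this cost as $t^2/m_{\alpha\beta}$. The integer $m_{\alpha\beta}=m_{\beta\alpha}$ is either $1$ or $t^2|V_i||V_j|$, so it divides $N$. If no edge has colors $\alpha$ and $\beta$, put $m_{\alpha\beta}=1$.

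The vertex set of $\widehat G$ is $V(G)\times\mathbb Z_N^C$. For each edge $uv$ of $G$, where $u$ has color $\alpha$ and $v$ has color $\beta$, join $(u,\sigma)$ and $(v,\sigma')$ whenever
$$\sigma_\beta\equiv\sigma'_\alpha\pmod{m_{\alpha\beta}}.$$
The projection to $G$ is a homomorphism, and $uv$ has $N^{2C}/m_{\alpha\beta}=Mc_{uv}$ preimages. Cliques project injectively to cliques. Deleting all preimages of a strategy for $G$ therefore proves $\mathrm{OPT}_h(\widehat G)\le M\cdot\mathrm{OPT}_h(G)$.

For the converse, choose random vectors $\sigma^1,\dots,\sigma^C\in\mathbb Z_N^C$ as follows. For each unordered pair of distinct colors $\alpha,\beta$, choose $(\sigma^\alpha_\beta,\sigma^\beta_\alpha)$ uniformly among the pairs that are congruent modulo $m_{\alpha\beta}$. Choose each $\sigma^\alpha_\alpha$ uniformly. Make all these choices independently.

Mapping each vertex $v$ of color $\alpha$ to $(v,\sigma^\alpha)$ embeds $G$ in $\widehat G$. Apart from the pair $(\sigma^\alpha_\beta,\sigma^\beta_\alpha)$, the coordinates of $\sigma^\alpha$ and $\sigma^\beta$ are uniform and come from distinct independent choices. Hence the image of each edge is uniformly distributed over its preimages.

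Suppose that $\omega(\widehat G-\widehat U)\le h$. Let $U$ be the set of edges of $G$ whose images lie in $\widehat U$. Then $\omega(G-U)\le h$ for every outcome, and the expected value of $c(U)$ is $|\widehat U|/M$. □

### 4.3 Integrality Gaps

A *cycle of length $j\ge2$* in a hypergraph is a cyclic sequence of $j$ distinct vertices and $j$ distinct hyperedges, alternating, in which consecutive terms are incident. The *shadow* of a hypergraph is the graph joining any two vertices that lie in a common hyperedge.

**Lemma 6.** *Let $a\ge2$, $C\ge1$, $g\ge3$, and $\theta\in(0,1)$. There is an $a$-uniform hypergraph $T$, whose hyperedges are ordered and each carry one of $C$ colors, with the following properties.*

1. *For every color and all vertex sets $S_1,\dots,S_a$ of density at least $\theta$, some hyperedge of that color lies in $S_1\times\dots\times S_a$.*
2. *$T$ has no cycle of length at most $g$.*
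3. *Every clique of the shadow with at least two vertices lies in a unique hyperedge, and any $g$ or fewer vertices induce an $a$-colorable subgraph of the shadow.*

*Proof.* Let $n$ be large and $D=\lceil16a/\theta^a\rceil$. For each color, draw $Dn$ tuples independently and uniformly from $[n]^a$. For a fixed color and fixed sets $S_i$, the expected number of tuples in $S_1\times\dots\times S_a$ is at least $16an$. By the Chernoff bound, this number is below $8an$ with probability at most $e^{-2an}$. There are at most $C2^{an}$ choices, so with probability tending to $1$ all these counts are at least $8an$.

The expected number of tuples with a repeated entry is $O(1)$. The expected number of cycles of length $j$ is at most $(CDn)^ja^{2j}n^{-j}=O(1)$. Hence, with probability tending to $1$, deleting at most $\sqrt n$ tuples removes all repeated entries and all cycles of length at most $g$. This gives properties 1 and 2.

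Two adjacent vertices of the shadow lie in a unique hyperedge, since there is no cycle of length $2$. A common neighbor outside that hyperedge would create a cycle of length $2$ or $3$. This proves the first part of property 3.

Finally, the incidence graph between at most $g$ vertices and the hyperedges is a forest. Root each component that contains a vertex at one of its vertices, and color downward. Each hyperedge has at most $a-1$ children, which can receive distinct colors different from that of its parent. □

**Theorem 2.** *Fix $\ell\ge r\ge2$, $s\ge1$, and $\rho<\rho^*(r,\ell)$. There are a graph with unit costs and a point $\mathbf x$ with entries in $[0,1]$ such that*

1. *$\mathbf x$ satisfies every inequality that is valid for $\mathscr P_r$ and has at most $s$ nonzero coefficients;*
2. *$\mathrm{OPT}_\ell>\rho\sum_ex_e$.*

*In particular, the worst-case integrality gap of the MCS formulation is exactly $\lfloor(r+1)^2/4\rfloor$, and adding all such inequalities does not reduce it.*

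*Proof.* Take the pattern of Lemma 4, and choose $\theta_1\in(0,1)$ with $(1-2^{t^2}\theta_1)\kappa>\rho\lambda$. We define $F_1,\dots,F_t$ in order.

If $a_i=1$, let $F_i$ be a single vertex and put $\delta_i=1$. Otherwise, let $F_i$ be the shadow of the hypergraph $T$ from Lemma 6, with $a=a_i$, $C=1$, $g=2s+1$, and $\theta=\theta_i$. Put $\delta_i=1/|E(T)|$. A uniformly random hyperedge shows that $F_i$ is $(a_i,\theta_i,\delta_i)$-saturated. In both cases, set $\theta_{i+1}=\theta_i\delta_i/2$.

Let $G$ be the join, and let $\widehat G$ be given by Lemma 5 for any proper coloring of $G$. Set $x_e=0$ on the preimages of inner edges. Set $x_e=p_{ij}$ on the preimages of cross edges between $V_i$ and $V_j$. Then $\sum_ex_e=M\lambda$, and Lemmas 2 and 5 give $\mathrm{OPT}_\ell(\widehat G)>\rho M\lambda$.

Consider a valid inequality whose support $S$ has at most $s$ edges. The ends of these edges project to at most $2s$ vertices of $G$. Properly color those in each $F_i$ with $a_i$ colors, and rename the colors by independent random bijections onto the sets $J_i$. Pull this coloring back to the ends of the edges in $S$, and let $U$ be the set of monochromatic edges of $S$.

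Each $e\in S$ lies in $U$ with probability $x_e$. The edges of $S\setminus U$ form an $r$-colorable graph, so $U\cup(E(\widehat G)\setminus S)$ is a feasible strategy and satisfies the inequality. Taking expectations shows that $\mathbf x$ satisfies it too.

For the last statement, take $\ell=r$ and $s\ge\binom{r+1}2$, and use Theorem 1(a) for the upper bound. □

Theorem 2 shows that the constant in Yuster's inequality [19] is best possible for every $k$.

## 5 Hardness of Approximation

We now produce graphs that are nearly colorable when a formula is satisfiable and saturated when it is not. It is essential that $\delta$ be independent of the size of the formula, since it determines the value of $\theta$ for the next graph in the join.

### 5.1 The Exact Threshold

**Proposition 2.** *Assume the UGC. For all $a\ge1$ and $\varepsilon,\theta\in(0,1)$, there are $\delta>0$, $C$, and a reduction that outputs a properly $C$-colored graph $F$ with $\omega(F)\le a$ such that*

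1. *if the formula is satisfiable, then $F$ is $a$-colorable up to $\varepsilon$;*
2. *otherwise, $F$ is $(a,\theta,\delta)$-saturated.*

*Proof.* For $a=1$, output a single vertex. Assume $a\ge2$ and put $\theta'=\theta/2$.

*Step 1: an auxiliary graph.* Fix an integer $m\ge2/\varepsilon$, and let $\Sigma=[a]\times\{0,\dots,m-1\}$. The *type* of a symbol $(i,h)$ is $0$ if $h=0$, and is $i$ otherwise.

Define a distribution $\nu$ on $\Sigma^a$ as follows. Draw a uniformly random permutation $(i_1,\dots,i_a)$ of $[a]$ and independent uniform values $h_1,\dots,h_a$. Whenever $h_j=0$, replace $i_j$ by a fresh uniform element of $[a]$. Output $((i_j,h_j))_{j\in[a]}$.

The marginals of $\nu$ are uniform, and no two entries have the same nonzero type. Replacing any entries of a point in the support by arbitrary symbols of type $0$ gives another point in the support. The connectivity condition of Fact 2 follows. Let $\delta_0,\tau,d$ be given by Fact 2 for $\mu=\theta'/2$. Apply Fact 1 with $\eta=\varepsilon/2$ and $\gamma<\theta'\tau^2/(16d)$.

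Build a graph $H$, with loops allowed, on the vertex set $\mathcal B\times\Sigma^R$. For $\xi\in\Sigma^R$, write $(\xi\circ\pi)_j=\xi_{\pi(j)}$. Join $(w,\xi)$ and $(w',\xi')$ if there are edges $e=vw$ and $e'=vw'$ of the unique game such that $\xi\circ\pi_e$ and $\xi'\circ\pi_{e'}$ do not have the same nonzero type in any coordinate.

Suppose that the formula is satisfiable, and take $L$ and $\mathcal B'$ from Fact 1. Let $\varphi(w,\xi)$ be the type of $\xi_{L(w)}$ if $w\in\mathcal B'$, and $0$ otherwise. The value $0$ has density at most $\eta+1/m\le\varepsilon$. Inspecting coordinate $L(v)$ shows that no edge or loop of $H$ has the same nonzero value at both ends.

*Step 2: unsatisfiable formulas.* Choose $v\in\mathcal A$ uniformly, and choose edges $e_i=vw_i$, for $i\in[a]$, independently and uniformly at $v$. Draw $\zeta^1,\dots,\zeta^a$ as in Fact 2, and put
$$u_i=(w_i,\zeta^i\circ\pi_{e_i}^{-1}).$$
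For all $i\ne j$, the vertices $u_i$ and $u_j$ are adjacent in $H$, through a loop if they coincide. We claim that every set $P\subseteq V(H)$ of density at least $\theta'$ contains all the $u_i$ with probability at least $\theta'\delta_0/4$.

Let $f_w$ be the indicator function of $\{\xi\mid(w,\xi)\in P\}$, and put
$$f_v(\zeta)=\mathbb E_{e=vw}\,f_w(\zeta\circ\pi_e^{-1}).$$
The probability in question equals $\mathbb E_v\,\mathbb E\prod_if_v(\zeta^i)$. By regularity, $\mathbb E_v\mathbb Ef_v\ge\theta'$. So at least a fraction $\theta'/2$ of the vertices $v$ have $\mathbb Ef_v\ge\theta'/2$.

Call $v$ *influential* if $\mathrm{Inf}_j^{\le d}(f_v)>\tau$ for some $j$. Suppose that at least a fraction $\theta'/4$ of $\mathcal A$ is influential, and label each influential $v$ by such a $j$. By convexity, at least a fraction $\tau/2$ of the edges $e=vw$ at $v$ satisfy $\mathrm{Inf}^{\le d}_{\pi_e(j)}(f_w)\ge\tau/2$. Each $f_w$ has at most $2d/\tau$ coordinates with influence this large. Label $w$ by a random one of them, and assign all remaining labels arbitrarily. The expected fraction of satisfied edges is at least
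$$\frac{\theta'}4\cdot\frac\tau2\cdot\frac\tau{2d}>\gamma,$$
a contradiction.

Hence at least a fraction $\theta'/4$ of the vertices $v$ have $\mathbb Ef_v\ge\theta'/2$ and are not influential. Applying Fact 2 to them proves the claim.

*Step 3: removing large cliques.* Let $T$ be the fixed hypergraph of Lemma 6 with one color, $g=3$, and density parameter $\theta'$. The vertex set of $F$ is $V(H)\times V(T)$. Join $(u,y)$ and $(u',y')$ if $u,u'$ are adjacent in $H$ and $y,y'$ are adjacent in the shadow of $T$.

The second coordinate is a proper coloring with $C=|V(T)|$ colors, and Lemma 6 gives $\omega(F)\le a$. For a satisfiable formula, composing $\varphi$ with the projection to $H$ proves statement 1.

For an unsatisfiable formula, draw $(u_1,\dots,u_a)$ as in Step 2. Independently, draw a uniform hyperedge $(y_1,\dots,y_a)$ of $T$. The pairs $(u_i,y_i)$ form an $a$-clique of $F$.

Let $S\subseteq V(F)$ have density at least $\theta$, and put $S_u=\{y\mid(u,y)\in S\}$. The set $P$ of vertices $u$ for which $S_u$ has density at least $\theta'$ has density at least $\theta'$. If all the $u_i$ lie in $P$, then some hyperedge of $T$ lies in $S_{u_1}\times\dots\times S_{u_a}$. Statement 2 therefore holds with $\delta=\theta'\delta_0/(4|E(T)|)$. □

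**Theorem 3.** *Assume the UGC. Fix $\ell\ge r\ge2$ and $0<\rho<\rho^*(r,\ell)$. Given a graph with unit costs and a number $B$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_r\le B\qquad\text{and}\qquad\mathrm{OPT}_\ell>\rho B.$$
*Consequently, there is no polynomial-time $(\ell,\rho)$-approximation unless P = NP.*

*Proof.* Take the pattern of Lemma 4. Choose rational $\varepsilon,\theta_1\in(0,1)$ with
$$(1-2^{t^2}\theta_1)\kappa>\rho(\lambda+t^2\varepsilon).$$
For $i=1,\dots,t$ in order, apply Proposition 2 with parameters $a_i,\varepsilon,\theta_i$. Let $\delta_i$ be the resulting constant, and put $\theta_{i+1}=\theta_i\delta_i/2$. This fixes $t$ reductions, none of whose parameters depend on the input formula.

Run all $t$ reductions on the same formula, and let $G$ be the join of their outputs. Using disjoint sets of colors gives a proper coloring of $G$ with a constant number of colors. Output the graph $\widehat G$ of Lemma 5 and $B=M(\lambda+t^2\varepsilon)$. This takes polynomial time.

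If the formula is satisfiable, Lemmas 3 and 5 give $\mathrm{OPT}_r(\widehat G)\le B$. Otherwise, Lemmas 2 and 5 give $\mathrm{OPT}_\ell(\widehat G)>\rho B$. An $(\ell,\rho)$-approximation returns a strategy of cost at most $\rho B$ exactly in the first case. □

**Corollary 1.** *If a BDG instance has optimal value at most $r$, then a strategy within the budget with clique number at most $(2r-1)^2$ can be found in time $|V|^{O(r)}$ times a polynomial in the input size. Under the UGC, for every fixed $r\ge2$, it is NP-hard to find one with clique number less than $r^2$ on such instances, even with unit costs.*

*Proof.* For $r=1$, delete all edges. For $r\ge2$, use Theorem 1(b) with $\ell=(2r-1)^2$, which gives $\rho=1$. If $r$ is unknown, try $r=1,2,\dots$ until the strategy fits the budget.

For the lower bound, (1) gives $\rho^*(r,r^2-1)=r/(r-1)>1$. Apply Theorem 3 with $\ell=r^2-1$ and $\rho=1$. □

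### 5.2 Hardness without the Unique Games Conjecture

Fact 3 provides a small vertex cover in place of a coloring. We must therefore ensure that every $a$-clique comes from a hyperedge.

**Proposition 3.** *For all $a\ge3$ and $\varepsilon,\theta\in(0,1)$, there are $\delta>0$, $C$, and a reduction that outputs a properly $C$-colored graph $F$ with $\omega(F)\le a$ such that*

1. *if the formula is satisfiable, then a vertex set of density at most $1/(a-1)+\varepsilon$ meets every $a$-clique;*
2. *otherwise, $F$ is $(a,\theta,\delta)$-saturated.*

*Proof.* Apply Fact 3 with $\eta=\min\{\varepsilon,\theta/4\}$. This gives a hypergraph $\mathcal H$ on $n$ vertices with maximum degree at most $D$. Order the vertices within each hyperedge. Greedily color the hyperedges with $aD$ colors so that intersecting hyperedges receive different colors. Take $T$ from Lemma 6 with $aD$ colors, $g=3$, and density parameter $\theta/2$.

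The vertex set of $F$ is $V(\mathcal H)\times V(T)$. For every hyperedge $(u_1,\dots,u_a)$ of $\mathcal H$ and every hyperedge $(y_1,\dots,y_a)$ of $T$ of the same color, make $\{(u_i,y_i)\mid i\in[a]\}$ a clique. The second coordinate is a proper coloring of $F$.

Consider a clique of $F$ with at least two vertices. It projects injectively into a single hyperedge of $T$. As $T$ has no cycle of length $2$, all edges of the clique arise from that hyperedge, and hence from hyperedges of $\mathcal H$ of one color. Hyperedges of one color are disjoint, so all these edges arise from the same one. Thus $\omega(F)\le a$, and every $a$-clique projects onto a hyperedge of $\mathcal H$. The preimage of a vertex cover proves statement 1.

For statement 2, draw a uniform hyperedge of $\mathcal H$ and a uniform hyperedge of $T$ of the same color. Let $S\subseteq V(F)$ have density at least $\theta$. As before, the set $P$ of vertices $u$ whose slice $S_u$ has density at least $\theta/2$ has density at least $\theta/2$.

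A maximal family of disjoint hyperedges inside $P$ leaves fewer than $\theta n/4$ vertices of $P$ uncovered. It therefore has at least $\theta n/(4a)$ members. Since $\mathcal H$ has at most $Dn/a$ hyperedges, the random hyperedge lies in $P$ with probability at least $\theta/(4D)$. Property 1 of Lemma 6 now gives statement 2 with $\delta=\theta/(4D|E(T)|)$. □

**Theorem 4.** *For every fixed $k\ge6$, it is NP-hard to approximate $\mathrm{OPT}_{k-1}$ within any factor smaller than $(\lfloor k/2\rfloor-1)(\lceil k/2\rceil-1)$, even with unit costs.*

*Proof.* Put $r=\ell=k-1$, and use the two-set pattern of Lemma 4. It has $a_1=\lfloor k/2\rfloor$, $a_2=\lceil k/2\rceil$, and $\kappa=1$. Apply Proposition 3 twice to the same formula, with parameters $(a_1,\varepsilon,\theta_1)$ and $(a_2,\varepsilon,\theta_1\delta_1/2)$. Let $G$ be the join of the two outputs.

If the formula is unsatisfiable, Lemma 2 gives $\mathrm{OPT}_r(G)\ge1-16\theta_1$.

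If it is satisfiable, delete the cross edges between the two sets from statement 1 of Proposition 3. Every $k$-clique of $G$ consists of an $a_1$-clique of $F_1$ and an $a_2$-clique of $F_2$, so it loses an edge. Hence
$$\mathrm{OPT}_r(G)\le\Big(\frac1{a_1-1}+\varepsilon\Big)\Big(\frac1{a_2-1}+\varepsilon\Big).$$
Choose $\varepsilon$ and $\theta_1$ small enough, and apply Lemma 5. □

### 5.3 Further Discussion

The separation heuristic of [18, Section 4.5] forms vitality inequalities by adding a few elements to a minimal critical structure. For fixed $r$ and a bounded number of added elements, Theorem 2 shows that these cuts do not change the worst-case gap when the target must be met exactly. Some bound on the support is necessary, because for unit costs the inequality $\sum_{e\in E}x_e\ge\mathrm{OPT}_r$ closes the gap. Under the UGC and P ≠ NP, Theorem 3 extends the conclusion to every relaxation that can be solved in polynomial time. These are worst-case statements, and they say nothing against the practical value of such cuts.

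When the target may be exceeded, vitality inequalities do play a positive role. For $r<\ell\le2r-1$, the inequalities of the non-minimal cliques on $\ell+1$ vertices attain, by themselves, the threshold $\rho^*(r,\ell)$.

The game in [18] also allows vertex weights. Suppose that every minimal critical clique has between $2$ and $k$ vertices. The proof of Theorem 1(a), with right-hand sides equal to $1$, still gives factor $\lfloor k^2/4\rfloor$. Unit weights are a special case, so Theorems 2 and 3 show that this factor is also the threshold for the weighted game, the latter under the UGC.

## 6 Conclusion

Under the UGC and P ≠ NP, the set-covering formulation has the best worst-case guarantee of any polynomial-time method for clique edge interdiction with a fixed target. For cliques on $k$ vertices this guarantee is exactly $\lfloor k^2/4\rfloor$, and P ≠ NP alone implies that it is asymptotically optimal.

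Two questions remain open. First, for $\ell\ge2r$ we determined the threshold only within a factor of six. In particular, the exact threshold for the budget version lies somewhere between $r^2$ and $(2r-1)^2$. Second, the rounding argument of Theorem 1(a) also destroys all copies of an arbitrary fixed graph, within a factor equal to the size of its maximum cut. Our results show that this factor is optimal for cliques under the UGC. We do not know whether it is optimal for every $2$-connected graph, or even for the cycle of length four.
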